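# A SHORT CONVERGENCE PROOF FOR A FROZEN SECANT-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semi-local convergence theorem of Argyros and George for a frozen secant-type method in $\mathbb{R}^k$, under their generalized Lipschitz conditions on divided differences. One inequality, evaluated at two points, shows that a ball about the first iterate is invariant and that the residuals decrease geometrically. Frozen and updated steps are treated alike, and no step lengths are summed. Like the original proof, ours requires the convergence radius to exceed both the distance between the starting points and the bound on the first step. Examples show that the theorem is false if either requirement is omitted.

2020 *Mathematics Subject Classification*: 65H10, 65J15.

*Key words and phrases*: frozen secant-type method, divided difference, invariant ball, semi-local convergence, nondifferentiable mapping.

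## 1. Introduction

Let $F:D\to\mathbb{R}^k$ be continuous on an open set $D\subseteq\mathbb{R}^k$. We wish to approximate a solution of

$$F(x)=0 \tag{1.1}$$

without assuming differentiability. Fix a norm on $\mathbb{R}^k$, use the induced norm for matrices, and write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. As in [1], each pair of distinct *nodes* $x,y\in D$ has a divided difference, that is, a matrix $[x,y;F]$ with

$$[x,y;F](x-y)=F(x)-F(y). \tag{1.2}$$

Hernández and Rubio [5] used recurrence relations to prove semi-local convergence of secant-like methods for nondifferentiable mappings. Argyros and George [1] treated a method that keeps its previous matrix whenever two consecutive iterates share a coordinate, and they allowed discontinuous majorant functions. Their main result is [1, Theorem 2.2], and theirs is the only proof of it that we know. It handles the first steps in four cases. It then proves four assertions by simultaneous induction, again by cases, and sums the step lengths. The sum places the limit in a closed ball, although the theorem asserts that it lies in the open ball.

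Merging the cases would still leave the summation and the problem at the boundary. We avoid both by reading the equation for the convergence radius as the condition that a ball centred at the first iterate $x_1$ be invariant. The iterates then stay in that ball for a reason independent of their convergence. Their residuals decrease geometrically, and a lower Lipschitz bound for $F$ gives a limit inside the open ball. The argument also yields an error bound smaller than the one obtained by summation.

We retain two inequalities, $\delta<r$ and $\eta<r$ in the notation of Section 2, which are used in [1] but are missing from its numbered conditions. Section 4 shows that neither can be dropped.

The ingredients have precedents. Bartle [2] observed that in Newton's method the derivative may be evaluated at arbitrary points of a small ball; see [3] for nonsmooth results of this kind. Ferreira and Svaiter [4] simplified the proof of Kantorovich's theorem by normalizing the mapping and using invariant sets, together with a majorizing sequence. Our invariance calculation is the familiar one for a contraction on a ball (see, e.g., [6]). Deducing the Cauchy property from two residuals, with no series, is the device used by Palais [7] for the contraction principle. What is offered here is the combination of these ideas for the theorem of [1]. No result from these works is assumed.

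**Description of the method.** Take $x_{-1},x_0\in D$ that differ in every coordinate. For $n\ge0$, let $j=j(n)$ be the largest index in $\{0,\dots,n\}$ for which $x_{j-1}$ and $x_j$ differ in every coordinate. The method of [1] is

$$x_{n+1}=x_n-B_n^{-1}F(x_n),\qquad B_n=[x_{j-1},x_j;F]. \tag{1.3}$$

Section 2 contains the proof of the main theorem. Section 3 treats the companion local theorem, and Section 4 gives examples.

## 2. Semi-local convergence analysis

The *conditions* $(\mathcal A)$ of [1] are as follows. The functions $\varphi_0,\varphi:[0,\infty)^2\to[0,\infty)$ are nondecreasing in each variable and need not be continuous.

$(\mathcal A_1)$ There is $\tilde z\in D$ with $\gamma=\|\tilde z-x_0\|>0$ such that $A=[\tilde z,x_0;F]$ is invertible.

$(\mathcal A_2)$ For distinct $x,y\in D$,
$$\|A^{-1}[x,y;F]-I\|\le\varphi_0(\|x-\tilde z\|,\|y-x_0\|).$$
The set $\{t>0:\varphi_0(\gamma+t,t)<1\}$ is nonempty. Its supremum is denoted by $r_0$, and $D_0=D\cap U(x_0,r_0)$.

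$(\mathcal A_2')$ For $x,y,u,v\in D_0$ with $x\ne y$ and $u\ne v$,
$$\|A^{-1}([x,y;F]-[u,v;F])\|\le\varphi(\|x-u\|,\|y-v\|).$$

$(\mathcal A_3)$ Let $\delta=\|x_{-1}-x_0\|$, let $\eta\ge\|B_0^{-1}F(x_0)\|$, and put
$$g_0(t)=\frac{\varphi(\eta+\delta,0)}{1-\varphi_0(\gamma+t,t)},\qquad g(t)=\frac{\varphi(2t,2t)}{1-\varphi_0(\gamma+t,t)}.$$
There is a smallest positive solution $r$ of
$$t=\Bigl(1+\frac{g_0(t)}{1-g(t)}\Bigr)\eta. \tag{2.1}$$

$(\mathcal A_4)$ $U(x_0,r)\subseteq D$ and $g_0(r)+g(r)<1$.

The argument in [1] also relies on

$$\delta<r,\qquad \eta<r. \tag{2.2}$$

The first inequality says that $x_{-1}\in U(x_0,r)$, which appears there just before $(\mathcal A_3)$ and is used to invert $B_0$. The second is invoked at the start of the proof there; see also Remark 2.4(a).

We begin with the estimates for a single step.

**LEMMA 2.1.** *Let $S\subseteq D$, $m>0$, $q\ge0$, and let $A$ be an invertible matrix. Assume that all divided differences $B,C$ with nodes in $S$ satisfy*
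$$\|A^{-1}B-I\|\le1-m,\qquad \|A^{-1}(B-C)\|\le mq.$$
*Define the norm $\|v\|_A=\|A^{-1}v\|/m$. Then every such $B$ is invertible, and for $h\in\mathbb{R}^k$, $x,y\in S$ and $x^+=x-B^{-1}F(x)$,*

$$\|h\|\le\|Bh\|_A,\qquad \|x-y\|\le\|F(x)-F(y)\|_A, \tag{2.3}$$

$$\|F(y)+B(x^+-y)\|_A\le q\|x-y\|. \tag{2.4}$$

*Proof.* We have $\|A^{-1}Bh\|\ge\|h\|-(1-m)\|h\|=m\|h\|$. This is the first inequality, and it makes the square matrix $B$ invertible. The other two are trivial for $x=y$. For $x\ne y$ take $C=[x,y;F]$ and use
$$F(x)-F(y)=C(x-y),\qquad F(y)+B(x^+-y)=(B-C)(x-y).\qquad\blacksquare$$

The following is [1, Theorem 2.2], with (2.2) made explicit and an error bound added.

**THEOREM 2.2.** *Assume $(\mathcal A)$ and (2.2), and let $x_{-1},x_0$ differ in every coordinate. Then the iterates (1.3) exist, lie in $U(x_0,r)$, and converge to a solution $x_*\in U(x_0,r)$ of (1.1). Moreover,*

$$\|x_n-x_*\|\le g(r)^{n-1}g_0(r)\,\eta\qquad(n\ge1). \tag{2.5}$$

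*Proof.* Put $U=U(x_0,r)$, $m=1-\varphi_0(\gamma+r,r)$, $q=g(r)$, $\beta=g_0(r)\eta$ and $\rho=r-\eta$. By (2.1) and (2.2),
$$0<\rho=\frac{\beta}{1-q}=\frac{\eta\,\varphi(\eta+\delta,0)}{m-\varphi(2r,2r)}.$$
As $\eta+\delta<2r$, it follows that $m>\varphi(2r,2r)\ge\varphi(\eta+\delta,0)>0$. Thus
$$0<q<1,\qquad \beta+q\rho=\rho.$$
Since $m>0$, we have $r\le r_0$ and $U\subseteq D_0$. By $(\mathcal A_2)$ and $(\mathcal A_2')$, Lemma 2.1 applies with $S=U$. In particular $x_1$ exists, and $V=U(x_1,\rho)\subseteq U$ because $\|x_1-x_0\|\le\eta$.

If $x_1=x_0$, then $F(x_1)=0$. Otherwise $F(x_1)=([x_1,x_0;F]-[x_{-1},x_0;F])(x_1-x_0)$. So $(\mathcal A_2')$ gives

$$\|F(x_1)\|_A\le\varphi(\eta+\delta,0)\,\eta/m=\beta. \tag{2.6}$$

*Invariance.* Suppose that $x_1,\dots,x_n\in V$. The nodes of $B_n$ lie in $U$, so $x_{n+1}$ exists. By (2.3), and (2.4) with $x=x_n$ and $y=x_1$,
$$\|x_{n+1}-x_1\|\le\|B_n(x_{n+1}-x_1)\|_A\le\beta+q\|x_n-x_1\|<\rho.$$
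Hence $x_n$ exists and lies in $V$ for every $n\ge1$.

*Residuals.* By (2.4) with $x=x_n$ and $y=x_{n+1}$, and then (2.3),
$$\|F(x_{n+1})\|_A\le q\|x_n-x_{n+1}\|\le q\|B_n(x_n-x_{n+1})\|_A=q\|F(x_n)\|_A.$$

*Convergence.* For $n,p\ge1$ we therefore have
$$\|x_n-x_p\|\le\|F(x_n)-F(x_p)\|_A\le(q^{n-1}+q^{p-1})\beta.$$
So $\{x_n\}$ has a limit $x_*$, and letting $p\to\infty$ gives (2.5). In particular $\|x_1-x_*\|\le\beta<\rho$, so $x_*\in V\subseteq U$. By continuity, $F(x_*)=\lim F(x_n)=0$. ∎

For completeness we add the uniqueness statement [1, Theorem 2.3], with the usual argument.

**THEOREM 2.3.** *In the setting of Theorem 2.2, let $r_1\ge r$ satisfy $\varphi_0(\gamma+r,r_1)<1$. Then $F$ has no zero other than $x_*$ in $D\cap\bar U(x_0,r_1)$.*

*Proof.* If $y_*$ were another zero, then $h=x_*-y_*\neq0$ would satisfy $[x_*,y_*;F]h=0$. Condition $(\mathcal A_2)$ would give $\|h\|\le\varphi_0(\gamma+r,r_1)\|h\|<\|h\|$. ∎

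**REMARK 2.4.** (a) The inequality $\eta<r$ excludes only a degenerate situation. Suppose that $\delta<r$ and $\varphi_0(\gamma+r,r)<1$, as the estimates in [1] require. Then (2.1) and $(\mathcal A_4)$ give $r\ge\eta$, with equality only if $\varphi(\eta+\delta,0)=0$. In that event, if $x_1\in U$, then (2.6) gives $F(x_1)=0$ and the sequence is constant from $x_1$ on. If $x_1\notin U$, the conclusion of the theorem is false.

(b) The proof uses neither the minimality of $r$, nor the inequality $g_0(r)+g(r)<1$, nor the rule that selects $j(n)$. For $n\ge1$, the matrix $B_n$ may be any divided difference with nodes in $U$.

(c) Summing the step estimates of [1] gives (2.5) with an extra factor $1/(1-q)$. For $n=1$ this is only $\|x_1-x_*\|\le\rho$. The removal of that factor is what puts $x_*$ in the open ball.

(d) The coordinatewise formula for $[x,y;F]$ in [1] requires $x$ and $y$ to differ in every coordinate. Theorem 2.2 remains true if (1.2) and $(\mathcal A)$ are assumed only for such pairs. These pairs are dense in $U\times U$, so for fixed $B$ the inequalities (2.3) and (2.4) extend to all $x,y\in U$ by continuity of $F$. Likewise,
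$$\|F(x)-F(x_0)-B_0(x-x_0)\|_A\le\beta$$
holds on a dense subset of $\bar U(x_0,\eta)$. It therefore holds at $x=x_1$, which is (2.6).

## 3. Local convergence analysis

When a solution is given, the identity behind (2.4) can be used at $y=x_*$. This is the standard local argument, also followed in [1]. Some care is needed to obtain a ratio below one from functions that are merely nondecreasing.

Let $w_0,w:[0,\infty)^2\to[0,\infty)$ be nondecreasing in each variable. We use the following *conditions* $(\mathcal C)$ from [1].

$(\mathcal C_1)$ There are $x_*,\tilde z\in D$ with $F(x_*)=0$ and $\alpha=\|x_*-\tilde z\|>0$ such that $A=[x_*,\tilde z;F]$ is invertible.

$(\mathcal C_2)$ $\|A^{-1}[x,y;F]-I\|\le w_0(\|x-x_*\|,\|y-\tilde z\|)$ for distinct $x,y\in D$.

$(\mathcal C_2')$ $\|A^{-1}([x,y;F]-[u,v;F])\|\le w(\|x-u\|,\|y-v\|)$ for $x,y,u,v\in D$ with $x\ne y$ and $u\ne v$.

$(\mathcal C_3)$ There is a smallest positive solution $R$ of $w(2t,t)+w_0(t,\alpha+t)=1$.

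$(\mathcal C_4)$ $U(x_*,R)\subseteq D$ and $w_0(R,\alpha+R)<1$.

**THEOREM 3.1** ([1, Theorem 3.2]). *Assume $(\mathcal C)$, and let $x_{-1},x_0\in U(x_*,R)$ differ in every coordinate. Then the iterates (1.3) exist, lie in $U(x_*,R)$, and converge to $x_*$.*

*Proof.* Let $t=\max\{\|x_{-1}-x_*\|,\|x_0-x_*\|\}$, so that $0<t<R$. The sum $w(2t,t)+w_0(t,\alpha+t)$ is at most $1$ by monotonicity, and differs from $1$ by the minimality of $R$. Hence
$$m=1-w_0(t,\alpha+t)>0,\qquad c=w(2t,t)/m<1.$$

Suppose that $x_{-1},\dots,x_n\in\bar U(x_*,t)$. By $(\mathcal C_2)$, $\|A^{-1}B_nh\|\ge m\|h\|$ for all $h$, so $x_{n+1}$ exists. If $x_n=x_*$, then $x_{n+1}=x_*$. Otherwise
$$B_n(x_{n+1}-x_*)=(B_n-[x_n,x_*;F])(x_n-x_*).$$
Thus $(\mathcal C_2')$ gives $\|x_{n+1}-x_*\|\le c\|x_n-x_*\|$, and the theorem follows by induction. ∎

## 4. Numerical examples

The first example illustrates Theorem 2.2. The other two show that neither inequality in (2.2) can be omitted. On $\mathbb{R}^2$ we use the maximum norm.

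**EXAMPLE 4.1.** Let $F(a,b)=(a+|a|/10,\,b)$ on $D=\mathbb{R}^2$. This mapping is not differentiable at its zero. Take $[x,y;F]=\operatorname{diag}(d,1)$, where $d\in[0.9,1.1]$ is the difference quotient of $a+|a|/10$ at the first coordinates, and $d=1$ if these coincide. Choose
$$x_0=(1,0),\qquad x_{-1}=(-1/4,1),\qquad \tilde z=(-1,1).$$
Then $A=I$, and we may take $\varphi_0\equiv0.1$, $\varphi\equiv0.2$ and $\eta=55/53$. This gives $g_0=g\equiv2/9$ and $r=9\eta/7>5/4=\delta$, so Theorem 2.2 applies.

The second coordinate stays zero, so the matrix remains frozen at $B_0=\operatorname{diag}(1.06,1)$. Explicitly,
$$x_n=\Bigl(-\tfrac{2}{53}\bigl(\tfrac{8}{53}\bigr)^{n-1},\,0\Bigr)\qquad(n\ge1),$$
in agreement with (2.5).

**EXAMPLE 4.2.** Let $F(x)=x-1$ on $D=(-1,1)$, with $x_0=0$, $x_{-1}=\tilde z=1/2$, $\varphi_0=\varphi\equiv0$ and $\eta=1$. Conditions $(\mathcal A)$ hold with $r=1$, and $\delta<r=\eta$. However, $F$ has no zero in $D$.

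**EXAMPLE 4.3.** Let $F(a,b)=(a+a^2,\,b)$ on $D=\mathbb{R}^2$, with $[x,y;F]=\operatorname{diag}(1+x^{(1)}+y^{(1)},1)$, where the superscript denotes the first coordinate. Choose
$$x_0=(0.001,0),\qquad x_{-1}=(-0.801,0.8),\qquad \tilde z=(-0.001,0.001).$$
Then $A=I$, $B_0=\operatorname{diag}(0.2,1)$, $\gamma=0.002$ and $\delta=0.802$. We may take $\eta=0.005005$ and $\varphi_0(s,t)=\varphi(s,t)=s+t$. Equation (2.1) becomes
$$t=\eta\Bigl(1+\frac{0.807005}{0.998-6t}\Bigr).$$
Its right side exceeds $t$ on $[0,\eta]$ and is smaller than $t$ at $t=0.01$. Hence $\eta<r<0.01<\delta$. Also
$$g_0(r)+g(r)\le\frac{0.807005+0.04}{0.978}<1,$$
so conditions $(\mathcal A)$ hold.

The point $x_1=(-0.004005,0)$ shares a coordinate with $x_0$, so $B_1=B_0$ and $x_2=(0.015939\ldots,0)$. Thus $\|x_2-x_0\|>0.014>r$, and the iterates leave $U(x_0,r)$.
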